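# The Operator Limit: Heavy-Tailed Fourier Neural Operators Converge Uniformly over All Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide Fourier Neural Operator with heavy-tailed weights is known to produce an α-stable field at one fixed input, on a fixed band of modes, when its layers widen one after another. This work shows that the random operator itself converges, at every depth and for every $\alpha\in(0,2)$. The widths and the mode cutoff may grow together at arbitrary rates. Convergence is uniform over all inputs in $L^2$ and all points of the torus, in a norm of linear growth. For the standard architecture with spectral weights of scale $s_k$, two exact thresholds appear. The operator converges if and only if $s\in\ell^\alpha$. The output converges at every fixed $L^2$ input if and only if $s\in\ell^{2\alpha/(2-\alpha)}$. The limit is an explicit stable series. Its symbol shows that the last skip connection alone decides whether the Fourier modes are independent, and, for the standard skip, exactly which pairs of modes are coupled.

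## 1 INTRODUCTION

A randomly initialized Fourier Neural Operator (FNO) is a prior over maps between function spaces. Miñoza, in *Recovering the Lévy Noise*, studies this prior for weights with tail index $\alpha<2$. Theorem 1 of that paper gives an α-stable limit with independent modes for one layer. Its Theorem 2 adds layers with a skip connection, which couples harmonic modes. That depth result widens one layer at a time, takes exactly stable block weights, and needs a nondegeneracy condition beyond depth two. The simultaneous width limit is left open.

Both theorems describe the output at one input, chosen before the weights are drawn. An operator is often used differently. A time stepper is applied to its own output, and a stability analysis looks for the worst input. Such inputs depend on the weights, and a limit at fixed inputs does not control them. They range over balls of $L^2$, which are not compact, so equicontinuity does not close the gap. The gap is real: some initializations converge at every fixed input while the operator fails to stay bounded.

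**Contributions.** (i) A width limit for the whole operator, uniform over all inputs, at any depth and in any dimension (§3). The widths and the number of modes grow simultaneously, and the weights need only be symmetric with power-law tails. The case of one input and a fixed band settles Miñoza's open problem, with no nondegeneracy condition. (ii) Necessary and sufficient conditions on the spectral scales, one for the operator limit and a strictly weaker one for the limit at fixed inputs (§4). (iii) The symbol of the limit at every depth, with a corrected criterion for mode independence, the list of coupled pairs, and the mass of each mode in closed form (§5).

## 2 SETUP

The torus $\mathbb T^d$ carries its normalized measure, and $\hat g(k)=\int g(x)e^{-\mathrm ik\cdot x}dx$. Fix $\alpha\in(0,2)$, a depth $L\ge1$, skip strengths $\beta_1,\dots,\beta_L\ge0$, and a *profile* $s_k=s_{-k}\ge0$ on $\mathbb Z^d$. For widths $n=(n_0,\dots,n_{L-1})$ and a cutoff $K$, put $a_\ell=(n_\ell\log n_\ell)^{1/\alpha}$. The network is $z^0_j(u)=w^0_ju$ and

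$$
z^{\ell+1}_i(u)=\frac1{a_\ell}\sum_{j\le n_\ell}\Big[\sum_{|k|\le K}s_kR^{\ell+1}_{ij}(k)\,\hat g_j(k)\,e^{\mathrm ik\cdot x}+\beta_{\ell+1}b^{\ell+1}_{ij}\,Sg_j\Big],\qquad g_j=\phi(z^\ell_j(u)). \tag{1}
$$

Its output is $F_{n,K}=z^L_1$. The skip map $S$ is either the identity, as in the standard FNO (Li et al., 2021), or the projection $\Pi$ onto a fixed band $|k|\le K_0$. Miñoza's model is the case $d=1$, $s_k=\mathbf 1\{|k|\le K_0\}$, $\beta_1=0$, $S=\Pi$, with the GELU activation.

**Assumption 1 (weights).** The spectral weights satisfy $R(-k)=\overline{R(k)}$. The free real parameters $w^0$, $b$, $R(0)$, $\operatorname{Re}R(k)$ and $\operatorname{Im}R(k)$ are independent and symmetric, with $\mathbb P(|w|>t)\sim t^{-\alpha}$. The lifting weights share one law. So do the spectral weights of each layer, and the skip weights of each layer.

Other tail constants for the lifting, spectral and skip weights are absorbed into $u$, $s$ and $\beta_\ell$. Throughout, $\theta$ is a symmetric α-stable variable with $\mathbb P(|\theta|>t)\sim t^{-\alpha}$, and indexed $\theta$'s are independent copies.

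**Assumption 2 (activation).** The function $\phi$ is Lipschitz, and $\phi(t)-t\phi'(t)$ is essentially bounded. The limit $\phi_\infty(t)=\lim_{\lambda\downarrow0}\lambda\phi(t/\lambda)$, which then exists, is not identically zero.

GELU, ReLU, SiLU and softplus qualify, all with $\phi_\infty(t)=t_+$.

An input is a real Borel function with $\|u\|_2<\infty$. The space $\mathcal X$ consists of the maps $G$ from inputs to Borel functions for which

$$
\|G\|=\sup_{u}\sup_{x\in\mathbb T^d}\frac{|G(u)(x)|}{\omega(u,x)}<\infty,\qquad \omega(u,x)=1+\|u\|_2+|u(x)|.
$$

It is a Banach space. One has $\|G(u)\|_p\le\|G\|(1+2\|u\|_p)$ for $2\le p\le\infty$, so convergence in $\mathcal X$ is uniform on every ball of each of these $L^p$ spaces.

## 3 THE INITIALIZATION PRIOR AS AN α-STABLE OPERATOR

Each real weight of layer $\ell$ multiplies one deterministic linear map, called a *branch*. The skip branch is $T_0=\beta_\ell S$. The spectral branches are $T_mg=s_{k_m}\,e_m*g$ for $m\ge1$. Here $e_m$ runs through $1$, $2\cos(k\cdot x)$ and $-2\sin(k\cdot x)$, with one $k$ from each pair $\pm k\ne0$, and $k_m$ is the frequency of $e_m$. The *atoms* of the limit are the deterministic operators in the indexed families

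$$
\mathcal U_0=(\mathrm{Id}),\qquad \mathcal U_{\ell}=\big(2^{-1/\alpha}\,T_m\,\phi_\infty(\sigma U)\big)_{m\ge0,\ \sigma=\pm1,\ U\in\mathcal U_{\ell-1}}. \tag{2}
$$

The limit gives each atom its own stable coefficient:

$$
F_L=\sum_{U\in\mathcal U_L}\theta_U\,U. \tag{3}
$$

**Theorem 1 (simultaneous operator limit).** *Let Assumptions 1 and 2 hold, and let $\min(n_0,\dots,n_{L-1},K)\to\infty$ along any path.*

*(i) If $s\in\ell^\alpha$, the series (3) converges in probability in $\mathcal X$, and $F_{n,K}$ converges in distribution to $F_L$ in $\mathcal X$.*

*(ii) Let $0\le r\le1$, and suppose $\big(s_k(1+|k|)^{-r/L}\big)_k\in\ell^{2\alpha/(2-\alpha)}$. At any finitely many inputs in the Sobolev space $H^r$, the series (3) converges in probability in $L^2$, and the outputs of $F_{n,K}$ converge jointly in distribution in $L^2$ to those of $F_L$.*

Part (i) covers every FNO with a fixed band, and then (3) has finitely many nonzero terms. Part (ii) with $r=0$ covers all $L^2$ inputs. It also allows the flat profile $s\equiv1$ on a band that grows arbitrarily fast, provided $Ld(1/\alpha-1/2)<r\le1$.

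The proof couples each channel to an exact copy of the limit. A channel influences the next layer only when it is large. A large channel follows a single atom, and the activation then acts as $\phi_\infty$. This gives the recursion (2).

The difficulty is the sum of the errors over all channels. For $\alpha\ge1$ the triangle inequality is too weak, and in a supremum norm independent signs need not produce cancellation. The induction therefore carries a stronger statement: every $\ell^\alpha$-normalized combination of independent copies of the error is small. Stability passes this statement through the linear layers. A contraction inequality passes it through the activation. The spectral layer is bounded in physical space, where its kernel at each point has scale at most a multiple of $\|s\|_{\ell^\alpha}$.

Uniformity reaches inputs that depend on the weights. One example is the rollout of a time stepper.

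**Corollary 1 (rollouts).** *If $s\in\ell^\alpha$, then for every input $u$ and every integer $t\ge1$ the iterate $F_{n,K}^{\circ t}(u)$ converges in distribution in $L^2$ to $F_L^{\circ t}(u)$.*

## 4 THE TWO THRESHOLDS ARE SHARP

The conditions of Theorem 1(i), and of Theorem 1(ii) with $r=0$, are necessary at every depth of the standard architecture.

**Theorem 2 (necessity).** *Let Assumptions 1 and 2 hold. Suppose that $L=1$, or that $S$ is the identity and $\beta_2,\dots,\beta_L>0$. Consider any path with $\min(n_0,\dots,n_{L-1},K)\to\infty$.*

*(i) If $s\notin\ell^\alpha$, then $\sup_{\|u\|_\infty\le1}\|F_{n,K}(u)\|_2$ is not tight.*

*(ii) If $s\notin\ell^{2\alpha/(2-\alpha)}$, then $\|F_{n,K}(u)\|_2$ is not tight for some input $u$ that does not depend on the path.*

For $s_k=(1+|k|)^{-p}$, the output converges at every fixed input exactly when $p>d/\alpha-d/2$. The operator converges exactly when $p>d/\alpha$. Between the two thresholds, a few high frequencies receive very large multipliers. A fixed input has too little energy at those random frequencies to notice them. An input chosen after the weights can put its energy there.

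## 5 THE SYMBOL AT EVERY DEPTH

At an input $u$, the field $F_L(u)$ has symbol $(\alpha,\Gamma_L)$. Up to a factor depending only on $\alpha$, the spectral measure $\Gamma_L$ puts mass $\frac12\|U(u)\|_2^\alpha$ on each of $\pm U(u)/\|U(u)\|_2$, for every atom with $U(u)\neq0$. The mass of mode $k\ge1$ in dimension one is

$$
\mu_L(k)=\sum_{U\in\mathcal U_L}\big|2\,\widehat{U(u)}(k)\big|^\alpha .
$$

The next theorem uses the Dirichlet convolution $(f\star g)(k)=\sum_{j\mid k}f(j)g(k/j)$, with unit $\delta$. It also uses the harmonic weights $\kappa(j)=|2\,\widehat{\cos_+}(j)|^\alpha$. These are $\kappa(1)=2^{-\alpha}$, $\kappa(j)=\big(2/(\pi(j^2-1))\big)^\alpha$ for even $j$, and zero for odd $j\ge3$.

**Theorem 3 (mode coupling and mode masses).** *Let $d=1$, $\phi_\infty(t)=t_+$, $s_k=\mathbf 1\{|k|\le K_0\}$ and $\beta_1=0$. Then $\mu_1(k)=|2\widehat{u_+}(k)|^\alpha+|2\widehat{u_-}(k)|^\alpha$ for $1\le k\le K_0$, where $u_\pm=(\pm u)_+$.*

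*(i) If $\beta_L=0$, the modes $k\ge0$ of $F_L(u)$ are independent, whatever the earlier skips. If $\beta_L>0$, modes $0$ and $k$ are dependent for every $1\le k\le K_0$ with $\mu_1(k)>0$.*

*(ii) Suppose that $\mu_1>0$ on $\{1,\dots,K_0\}$, that $\beta_L>0$, and that $S$ is the identity or $L=2$. Two modes $1\le k<k'\le K_0$ are dependent if and only if both are even or $k'$ is an even multiple of $k$.*

*(iii) If $S$ is the identity and $L\ge2$, then on $\{1,\dots,K_0\}$*

$$
\mu_L=(2+\beta_L^\alpha)\;\kappa\star\big(\tfrac12\beta_{L-1}^\alpha\delta+2\kappa\big)\star\cdots\star\big(\tfrac12\beta_2^\alpha\delta+2\kappa\big)\star\mu_1,
$$

*with $L-2$ middle factors. If also $\mu_1>0$ there and $\beta_\ell=\beta$ for all $\ell\ge2$, then as $L\to\infty$*

$$
\mu_L(k)\sim C_k\,L^{v(k)}\big(\tfrac12\beta^\alpha+2^{1-\alpha}\big)^L,
$$

*where $C_k>0$ and $2^{v(k)}$ is the largest power of two dividing $k$.*

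Part (i) corrects the criterion in Miñoza's Theorem 2, which states that $\Gamma_L$ is diagonal only if every skip vanishes. For $L\ge3$, a last layer without a skip erases all earlier coupling.

Part (ii) shows that, with the standard skip, the set of coupled pairs does not grow with depth. Any two odd modes in the band stay independent. Depth changes the masses instead. By part (iii), it favors the modes that are divisible by a high power of two.

## 6 SCOPE AND LIMITATIONS

The depth is fixed while the widths grow, and no convergence rate is given. The asymptotics in Theorem 3(iii) are taken after the width limit. The weights are symmetric with exact power-law tails, the input is scalar, and there are no biases. The condition of Theorem 1(ii) is shown to be necessary only for $r=0$. For the projected skip with $L\ge3$, formula (2) determines the symbol, but the coupled pairs are not classified. All results concern initialization.

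## 7 RELATED WORK

The closest work is that of Miñoza. The model, the independence of modes in a spectral layer, and the mechanism by which a skip and a rectified cosine couple harmonics come from there. In the Gaussian case, de Souza et al. (2025) obtain a function-valued Gaussian process as an iterated width limit of neural operators.

Stable limits under joint width growth are known at finitely many inputs for fully connected networks (Favaro et al., 2020; Jung et al., 2023) and convolutional networks (Bracale et al., 2021). Those limits have the classical normalization, and their proofs condition on one layer at a time, as is done here. For ReLU, Favaro et al. (2022) found the $(n\log n)^{-1/\alpha}$ normalization and an atomic spectral measure in a shallow network, and raised the question of joint growth in deep ones. Bordino et al. (2023) treat asymptotically linear activations under sequential growth. Soto (2024) proves functional convergence of stable networks in fractional Sobolev spaces, for sublinear activations on a bounded Euclidean domain. Theorem 1 allows linear growth, an infinite-dimensional set of inputs, and a supremum norm.

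The tools come from probability in Banach spaces. Lemma 1 collects classical comparisons (Ledoux and Talagrand, 1991; Kwapień and Woyczyński, 1992). The quasi-norm $[\![\cdot]\!]$ below is a stable analogue of Pisier's central limit norm (Ledoux and Talagrand, 1991, Chapter 10). Removing an activation by a contraction inequality is a standard step in Rademacher complexity bounds (Bartlett and Mendelson, 2002), used here in the vector form of Maurer (2016).

## 8 CONCLUSION

A wide heavy-tailed FNO converges as an operator to a stable combination of explicit deterministic operators, whatever the relative growth of its widths and its band. Summability of the spectral scales in $\ell^\alpha$ is the exact condition in the standard architecture. A weaker condition gives a limit at each input, so tests at fixed inputs cannot certify that the prior is a bounded operator.

## References

- P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.
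- A. Bordino, S. Favaro, and S. Fortini. Infinitely wide limits for deep Stable neural networks: sub-linear, linear and super-linear activation functions. arXiv:2304.04008, 2023.
- D. Bracale, S. Favaro, S. Fortini, and S. Peluchetti. Infinite-channel deep stable convolutional neural networks. arXiv:2102.03739, 2021.
- D. A. de Souza et al. Infinite neural operators: Gaussian processes on functions. *NeurIPS*, 2025. arXiv:2510.16675.
- S. Favaro, S. Fortini, and S. Peluchetti. Stable behaviour of infinitely wide deep neural networks. *AISTATS*, 2020. arXiv:2003.00394.
- S. Favaro, S. Fortini, and S. Peluchetti. Large-width asymptotics for ReLU neural networks with α-Stable initializations. arXiv:2206.08065, 2022.
- P. Jung, H. Lee, J. Lee, and H. Yang. α-Stable convergence of heavy-tailed infinitely-wide neural networks. *Advances in Applied Probability*, 55(4):1415–1441, 2023.
- S. Kwapień and W. A. Woyczyński. *Random Series and Stochastic Integrals: Single and Multiple*. Birkhäuser, 1992.
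- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Z. Li et al. Fourier neural operator for parametric partial differential equations. *ICLR*, 2021. arXiv:2010.08895.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *Algorithmic Learning Theory*, 2016. arXiv:1605.00251.
- J. M. A. Miñoza. Recovering the Lévy noise: stochastic pseudodifferential symbols of neural operators. Preprint.
- G. Samorodnitsky and M. S. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.
- T. Soto. Wide stable neural networks: sample regularity, functional convergence and Bayesian inverse problems. arXiv:2407.03909, 2024.

# Supplementary Materials

## A PROOFS

Appendix A.1 fixes the notation and the cited inequalities. Appendices A.2 to A.5 prove Theorem 1, Corollary 1, Theorem 2 and Theorem 3.

### A.1 Preliminaries

**Standing notation.** Constants $c,C>0$ may depend on the fixed data of the model, but never on $n$ or $K$. The $\varepsilon_j$ are independent uniform signs. For a random vector $Y$ in a Banach space, with independent copies $Y_j$, set

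$$
[Y]=\sup_{t>0}t\,\mathbb P(\|Y\|>t)^{1/\alpha},\qquad [\![Y]\!]=\sup\Big\{\Big[\sum_j\gamma_jY_j\Big]:\ \sum_j|\gamma_j|^\alpha\le1\Big\},
$$

where the sums are finite. Both quantities satisfy the triangle inequality up to a constant. Both are lower semicontinuous under convergence in probability. For a finite family of vectors $G=(G_j)$, set

$$
N(G)=\Big[\sum_j\theta_jG_j\Big],\qquad \rho(G)=\Big(\mathbb E\Big\|\sum_j\varepsilon_jG_j\Big\|^2\Big)^{1/2}.
$$

A family is often written through its general term, as in $\rho(\gamma_jG_j)$. For a random family, $N$ and $\rho$ are computed with the family frozen. Stability gives

$$
N\big((\gamma_iG_j)_{i,j}\big)=\|\gamma\|_{\ell^\alpha}N(G). \tag{4}
$$

**Cited inequalities.** The first three are Proposition 2.3, Theorem 4.4 and Theorem 4.7 of Ledoux and Talagrand (1991). The fourth is Theorem 3 of Maurer (2016).

- **(L)** For independent symmetric $Y_j$, $\ \mathbb P(\max_j\|Y_j\|>t)\le2\,\mathbb P(\|\sum Y_j\|>t)$.
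- **(C)** If $|\lambda_j|\le1$, then $\rho(\lambda_jG_j)\le\rho(G)$ and $\mathbb P(\|\sum\varepsilon_j\lambda_jG_j\|>t)\le2\,\mathbb P(\|\sum\varepsilon_jG_j\|>t)$.
- **(K)** All $L^p$ norms of $\|\sum\varepsilon_jG_j\|$, $0<p<\infty$, are comparable, with constants depending only on the exponents. By the Paley–Zygmund inequality, $\mathbb P(\|\sum\varepsilon_jG_j\|\ge\rho(G)/2)\ge c$.
- **(M)** If $\psi_j:I\to\mathbb R$ and $v_j:I\to\mathbb R^2$ satisfy $|\psi_j(\iota)-\psi_j(\iota')|\le|v_j(\iota)-v_j(\iota')|$, then $\mathbb E\sup_I\sum_j\varepsilon_j\psi_j\le\sqrt2\,\mathbb E\sup_I\sum_j(\varepsilon_{j1}v_{j1}+\varepsilon_{j2}v_{j2})$.

Maurer takes $I$ countable. The general case follows because there are finitely many sign patterns.

**Weak law.** Let $V_j\ge0$ be i.i.d. If $t\,\mathbb P(V_1>t)\to b$, then $\sum_{j\le n}V_j/(n\log n)\to b$ in probability. Indeed, truncation at $n\log n$ changes the sum with probability $O(1/\log n)$. The truncated mean is $(b+o(1))\log n$, and the variance of the normalized truncated sum is $O(1/\log n)$. If only $\mathbb P(V_1>t)\le b/t$, truncation at $bn\log n$ and Markov's inequality give

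$$
\mathbb P\Big(\sum_{j\le n}V_j>tb\,n\log n\Big)\le\frac1{\log n}+\frac Ct. \tag{5}
$$

**Lemma 1 (comparison).**

*(a) If $\mathbb P(\|\sum\theta_jG_j\|>t)\le1/4$, then $N(G)\le2^{1/\alpha}t$.*

*(b) If the $v_j$ are independent symmetric real variables with $[v_j]\le\lambda$, then $[\![\sum v_jG_j]\!]\le C\lambda N(G)$.*

*(c) If the random family $Y$ is independent of the signs, then*

$$
\mathbb P(\rho(Y)>t)\le C\,\mathbb P\Big(\Big\|\sum\varepsilon_jY_j\Big\|>\frac t2\Big),\qquad \mathbb P\Big(\Big\|\sum\varepsilon_jY_j\Big\|>t\Big)\le\mathbb E\min\Big(1,\frac{\rho(Y)^2}{t^2}\Big).
$$

*In particular $[\rho(Y)]$ and $[\sum\varepsilon_jY_j]$ are comparable.*

*(d) In a Hilbert space, $N(G)^\alpha\le C\sum\|G_j\|^\alpha$.*

*Proof.* (a) Let $Y=\sum\theta_jG_j$. The sum of $m$ copies of $Y$ has the law of $m^{1/\alpha}Y$. With $p=\mathbb P(\|Y\|>m^{1/\alpha}t)$, inequality (L) gives $1-(1-p)^m\le1/2$, so $p\le1/m$. For $t'\ge t$, the choice $m=\lfloor(t'/t)^\alpha\rfloor$ gives $\mathbb P(\|Y\|>t')\le2(t/t')^\alpha$.

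(b) Write $v_j=\delta_jv_j+(1-\delta_j)v_j$ with independent fair bits $\delta_j$. The two resulting sums have the same law. For $C$ large, $\mathbb P(C|\theta|>t)\ge\frac12\min(1,t^{-\alpha})$ for all $t>0$. Hence $C\lambda|\theta_j|$ stochastically dominates $|\delta_jv_j|$. Couple the moduli monotonically, condition on them, and apply (C). This gives $[\sum v_jG_j]\le C\lambda N(G)$. Applying this bound to the family $(\gamma_iG_j)_{i,j}$ and using (4) gives the bound on $[\![\cdot]\!]$.

(c) Given $Y$, the first inequality is (K) and the second is Chebyshev's. The last claim follows because, for $V\ge0$,

$$
\mathbb E\min(1,V^2/t^2)=t^{-2}\int_0^t2y\,\mathbb P(V>y)\,dy\le\frac{2}{2-\alpha}\,[V]^\alpha t^{-\alpha}. \tag{6}
$$

(d) In a Hilbert space $\rho(\theta_jG_j)=\rho(\theta_j\|G_j\|)$. Two applications of (c) give $N(G)\le C[\sum\theta_j\|G_j\|]$, and stability finishes the proof. ∎

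Call a finite or countable family $(U_q)_{q\ge1}$ *summable* if

$$
\chi_Q=\sup\big\{N((U_q)_{q\in A}):A\subset\{q>Q\}\text{ finite}\big\}\longrightarrow0\quad\text{as }Q\to\infty.
$$

This property does not depend on the enumeration, and it implies $\chi_0<\infty$. Let $\xi_q$ be i.i.d. and symmetric with $\mathbb P(|\xi_q|>t)\sim t^{-\alpha}$. Let $\lambda_q\in[0,1]$ be functions of the moduli $(|\xi_{q'}|)_{q'}$. Lemma 1(b), and (C) given the moduli, show that $\sum\lambda_q\xi_qU_q$ converges unconditionally in probability, with

$$
\Big[\!\Big[\sum_{q>Q}\lambda_q\xi_qU_q\Big]\!\Big]\le C\chi_Q. \tag{7}
$$

### A.2 Proof of Theorem 1

**Step 0: one argument in two spaces.** For part (i) the ambient space is $\mathcal X$. For part (ii), identify an operator with its values at the given inputs. The ambient space is then a Hilbert space $\mathcal H$, a finite product of copies of $L^2$. In both spaces each branch is bounded, and composition with $\phi$ is Lipschitz. Equation (1) reads

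$$
z_i^{\ell+1}=\frac1{a_\ell}\sum_{j\le n_\ell}\ \sum_{m\text{ retained}}w_{ijm}\,T_m\phi(z_j^\ell), \tag{8}
$$

where the $w_{ijm}$ are the real weights of the layer, and $m$ is retained if $m=0$ or $|k_m|\le K$. A network is a continuous function of finitely many weights, and there are countably many atoms. So all random vectors below take values in a separable subspace.

**Lemma 2 (activation).** *The function $\phi_\infty$ exists and is Lipschitz and positively homogeneous, and $\phi-\phi_\infty$ is bounded. In $\mathcal X$ and in $\mathcal H$, for all real $\gamma_j$,*

$$
\rho(\gamma_j\phi(G_j))\le C\rho(\gamma_jG_j)+C\|\gamma\|_{\ell^2},\qquad \rho(\gamma_j\phi_\infty(G_j))\le C\rho(\gamma_jG_j).
$$

*Moreover $N(\phi_\infty(G_j))\le CN(G)$.*

*Proof.* Put $f(t,\lambda)=\lambda\phi(t/\lambda)$ for $\lambda>0$. Its partial derivatives are $\phi'(v)$ and $\phi(v)-v\phi'(v)$ at $v=t/\lambda$, and both are bounded. So $f$ is Lipschitz and extends to $\lambda=0$, with $f(\cdot,0)=\phi_\infty$ and $f(\cdot,1)=\phi$. This proves the first sentence.

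In $\mathcal H$ one has $\rho(G)^2=\sum\|G_j\|^2$. The two bounds then follow from $|\phi(t)|\le C(1+|t|)$ and $|\phi_\infty(t)|\le C|t|$.

In $\mathcal X$, apply (M) on the set of pairs $(u,x)$, with

$$
\psi_j=\gamma_j\frac{\phi(G_j(u)(x))}{\omega(u,x)}=\gamma_jf\Big(\frac{G_j(u)(x)}{\omega(u,x)},\frac1{\omega(u,x)}\Big),\qquad v_j=\operatorname{Lip}(f)\,\gamma_j\,\frac{(G_j(u)(x),\,1)}{\omega(u,x)}.
$$

Adjoin one index at which all $\psi_j$ and $v_j$ vanish, which is allowed because $f(0,0)=0$. The supremum is then nonnegative, so by symmetry $\mathbb E\sup|\sum\varepsilon_j\psi_j|\le2\,\mathbb E\sup\sum\varepsilon_j\psi_j$. Since $\omega\ge1$,

$$
\mathbb E\Big\|\sum\varepsilon_j\gamma_j\phi(G_j)\Big\|\le C\,\mathbb E\Big\|\sum\varepsilon_j\gamma_jG_j\Big\|+C\,\mathbb E\Big|\sum\varepsilon_j\gamma_j\Big|.
$$

Now (K) gives the first bound. For $\phi_\infty$, set the second argument of $f$ and the second coordinate of $v_j$ to zero. The bound on $N$ follows by taking $\gamma_j=\theta_j$ and using Lemma 1(c). ∎

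**Lemma 3 (a spectral layer in physical space).** *Let $G_j\in\mathcal X$, let $A\subset\{m\ge1\}$ be finite, and let $v_{jm}$ be independent symmetric real variables with $[v_{jm}]\le\lambda$. Then*

$$
\Big[\!\Big[\sum_j\sum_{m\in A}v_{jm}T_mG_j\Big]\!\Big]\le C\lambda\Big(\sum_{m\in A}s_{k_m}^\alpha\Big)^{1/\alpha}N(G).
$$

*Proof.* Call the sum $Y$. For $y\in\mathbb T^d$ let $\Psi_y=\sum_{j,m}v_{jm}s_{k_m}e_m(y)G_j\in\mathcal X$. Then $Y(u)(x)=\int\Psi_y(u)(x-y)\,dy$. Put $H^2=\int\|\Psi_y\|^2dy$. The Cauchy–Schwarz inequality gives

$$
|Y(u)(x)|\le\int\|\Psi_y\|\,\omega(u,x-y)\,dy\le H(1+2\|u\|_2),
$$

so $\|Y\|\le2H$.

Condition on the moduli $|v_{jm}|$, and let $V=\rho\big((v_{jm}s_{k_m}G_j)_{j,m}\big)$. Since $|e_m|\le2$, inequality (C) at each $y$ bounds the conditional mean of $H^2$ by $4V^2$. Chebyshev's inequality and (6) give $[H]\le C[V]$. Lemma 1(c), Lemma 1(b) and (4) give

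$$
[V]\le C\lambda\Big(\sum_{m\in A}s_{k_m}^\alpha\Big)^{1/\alpha}N(G).
$$

This bounds $[Y]$. The same bound for the family $(\gamma_iG_j)_{i,j}$, with (4), bounds $[\![Y]\!]$. ∎

**Lemma 4 (high modes).** *Assume the hypothesis of Theorem 1(i) in $\mathcal X$, or that of Theorem 1(ii) in $\mathcal H$.*

*(a) The families $\mathcal U_0,\dots,\mathcal U_L$ are summable.*

*(b) Let $D^P$ be the part of (8) with $m>P$. Conditionally on the layers up to $\ell$, one has $[\![D^P]\!]\le C\tau_P\Lambda_\ell$, where $\tau_P\to0$ is deterministic. In $\mathcal X$ one can take $\Lambda_\ell=N(\phi(z_j^\ell)/a_\ell)$. In $\mathcal H$ one can take a variable $\Lambda_\ell$ that is bounded in probability and does not depend on $P$.*

*Proof in $\mathcal X$.* Put $\tau_P^\alpha=\sum_{m>P}s_{k_m}^\alpha$. Part (b) is Lemma 3. For (a), suppose that $\mathcal U_\ell=(U_q)$ is summable. By Lemma 2, every finite family of vectors $\phi_\infty(\sigma U_q)$ with $q>Q$ has $N\le C\chi_Q$. Apply Lemma 3 to the spectral branches, use the boundedness of the skip branch, and use (C) to pass to subfamilies. Every finite subfamily of $\mathcal U_{\ell+1}$ that avoids the box $\{m\le P,\ q\le Q\}$ then has $N\le C(\tau_P\chi_0+\chi_Q)$. So $\mathcal U_{\ell+1}$ is summable.

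*Proof in $\mathcal H$.* Write $\|\cdot\|_{(\ell)}$ for the Sobolev norm of order $r(1-\ell/L)\in[0,1]$. Sobolev norms of these orders are described by first differences, so Lipschitz composition gives

$$
\|\phi(g)\|_{(\ell)}\le C(1+\|g\|_{(\ell)}),\qquad\|\phi_\infty(g)\|_{(\ell)}\le C\|g\|_{(\ell)}.
$$

Let $\tau_P$ be the $\ell^{2\alpha/(2-\alpha)}$ norm of $\big(s_{k_m}(1+|k_m|)^{-r/L}\big)_{m>P}$. Hölder's inequality with exponents $2/(2-\alpha)$ and $2/\alpha$ gives

$$
\sum_{m>P}\|T_mg\|_{(\ell+1)}^\alpha\le C\tau_P^\alpha\|g\|_{(\ell)}^\alpha,\qquad P\ge0. \tag{9}
$$

Also $\|T_0g\|_{(\ell+1)}\le C\|g\|_{(\ell)}$. By induction $\sum_{U\in\mathcal U_\ell}\|U\|_{(\ell)}^\alpha<\infty$, and Lemma 1(d) gives (a).

For (b), put $\Lambda_\ell^\alpha=a_\ell^{-\alpha}\sum_j\|\phi(z_j^\ell)\|_{(\ell)}^\alpha$. Lemma 1(b), Lemma 1(d) and (9) give the bound on $[\![D^P]\!]$. They also give $\big[\|z_i^{\ell+1}\|_{(\ell+1)}\big]\le C\Lambda_\ell$, conditionally on the layers up to $\ell$. The variables $\|\phi(z_i^{\ell+1})\|^\alpha_{(\ell+1)}$ are thus conditionally i.i.d., with tail at most $C(1+\Lambda_\ell^\alpha)/t$. By (5), $\Lambda_0$ is bounded in probability, and the same inequality passes this property from $\Lambda_\ell$ to $\Lambda_{\ell+1}$. ∎

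The next lemma treats one layer of width $n\to\infty$, with $a=(n\log n)^{1/\alpha}$. Let $(U_q)$ be summable. Let $\xi_{jq}$ be i.i.d. and symmetric, with a fixed law satisfying $\mathbb P(|\xi_{jq}|>t)\sim t^{-\alpha}$, and put $Z_j=\sum_q\xi_{jq}U_q$. Let $q_j$ be the least maximizer of $2^{-q}|\xi_{jq}|$, which exists almost surely by the Borel–Cantelli lemma. Define

$$
Z_j^*=\xi_{jq_j}U_{q_j},\qquad Y_j=\phi_\infty(Z_j^*),\qquad c_j=|\xi_{jq_j}|/a,
$$

$$
I_{q\sigma}=\{j\le n:\ q_j=q,\ \sigma\xi_{jq}>0\},\qquad B_{q\sigma}=\sum_{j\in I_{q\sigma}}c_j^\alpha .
$$

**Lemma 5 (one atom for each channel).** *Suppose that, given a σ-field $\mathcal G_n$ independent of the $\xi_{jq}$, the pairs $(z_j,(\xi_{jq})_q)$ are i.i.d. in $j$. Suppose that the conditional value of $[\![z_1-Z_1]\!]$ tends to zero in probability. Then:*

*(a) $B_{q\sigma}\to1/2$ and $\max_{j\in I_{q\sigma}}c_j\to0$ in probability, for each $q$ and $\sigma$.*

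*(b) For every $t>0$,*

$$
\lim_{Q\to\infty}\limsup_n\ \mathbb P\Big(N\big(a^{-1}(\phi(z_j)-Y_j\mathbf 1\{q_j\le Q\})\big)>t\Big)=0.
$$

*Proof.* A union bound gives $[M_j]<\infty$ for $M_j=1+\max_q2^{-q}|\xi_{jq}|$. If $|\xi_{jq}|>t$ and $q_j\ne q$, then $2^{-q'}|\xi_{jq'}|>2^{-q}t$ for some $q'\ne q$. By independence, for fixed $q$,

$$
\mathbb P(|\xi_{jq}|>t,\ q_j\ne q)=O(t^{-2\alpha}). \tag{10}
$$

Hence $\mathbb P(q_j=q,\ \sigma\xi_{jq}>t)\sim t^{-\alpha}/2$, and the weak law gives $B_{q\sigma}\to1/2$. The maximum vanishes because $na^{-\alpha}\to0$. This proves (a).

For (b), choose a deterministic $\eta_n\to0$ such that the conditional value of $[\![z_1-Z_1]\!]$ is at most $\eta_n$ with probability tending to one. Condition on $\mathcal G_n$ inside that event. The estimates below depend on the conditioning only through $\eta_n$.

Take fresh variables $\theta_j$, and write $\bar\rho(E_j)=\rho(\theta_jE_j/a)$. Lemma 1(a), Markov's inequality and Lemma 1(c) give

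$$
\mathbb P\big(N(E_j/a)>2^{1/\alpha}t\big)\le4\,\mathbb E\min\big(1,\bar\rho(E_j)^2/t^2\big).
$$

It is therefore enough to prove (b) with $\bar\rho(\cdot)$ in place of $N(a^{-1}\,\cdot)$.

By the weak law, $\sum_j|\theta_j|^\alpha\le2a^\alpha$ with probability tending to one. Condition on such values of the $\theta_j$ and use Lemma 1(c). For i.i.d. vectors $E_j$ independent of the $\theta_j$, this gives

$$
\mathbb P(\bar\rho(E_j)>t)\le C\big([\![E_1]\!]/t\big)^\alpha+o(1), \tag{11}
$$

where the $o(1)$ depends only on $n$. Lemma 2, (7) and (11) show that

$$
\limsup_n\mathbb P\big(\bar\rho(Y_j\mathbf 1\{q_j>Q\})>t\big)\le C(\chi_Q/t)^\alpha .
$$

It remains to show that $\bar\rho(\Delta_j)\to0$ in probability, where $\Delta_j=\phi(z_j)-Y_j$.

*Each term is small.* Suppose that $V\ge0$ is independent of $\theta$, and that $\mathbb P(V>t)\le\eta t^{-\alpha}$ for $t\ge t_0\ge1$. Then for all $t>0$,

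$$
\mathbb P(|\theta|V>t)\le Ct^{-\alpha}\,\mathbb E\min(t^\alpha,V^\alpha)\le Ct^{-\alpha}(t_0^\alpha+\eta\log_+t). \tag{12}
$$

Split $Z_j-Z_j^*=\sum_q\mathbf 1\{q\ne q_j\}\xi_{jq}U_q$ at $Q$, and apply (10) to the head and (7) to the tail. Since $Q$ is arbitrary, $t^\alpha\mathbb P(\|Z_j-Z_j^*\|>t)\to0$ as $t\to\infty$. By Lemma 2,

$$
\|\Delta_j\|\le C\big(\|z_j-Z_j\|+\|Z_j-Z_j^*\|+1\big).
$$

So for each $\eta>0$ there is a $t_0$ such that (12) applies to $V=\|\Delta_j\|$ for all large $n$. Since $\log a\sim\alpha^{-1}\log n$, it follows that $\limsup_nn\,\mathbb P(|\theta_1|\|\Delta_1\|>ta)\le C\eta t^{-\alpha}$. As $\eta$ is arbitrary,

$$
\max_{j\le n}|\theta_j|\,\|\Delta_j\|/a\to0\quad\text{in probability}. \tag{13}
$$

*Few channels are large.* Fix $0<\epsilon\le1$, and put

$$
J=\{j\le n:|\theta_j|M_j\le\epsilon a\},\qquad W^2=a^{-2}\sum_{j\in J}\theta_j^2M_j^2 .
$$

Inequality (12) with $V=M_j$ gives $\mathbb E\,\#J^c\le C\epsilon^{-\alpha}$ and

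$$
\mathbb EW^2\le Cna^{-2}(1+\log a)\int_0^{\epsilon a}t^{1-\alpha}dt\le C\epsilon^{2-\alpha}.
$$

By (13) and the triangle inequality, $\bar\rho(\Delta_j\mathbf 1\{j\notin J\})\to0$ in probability.

*The other channels cancel.* Fix $Q$, and put $E_j=z_j-\sum_{q\le Q}\xi_{jq}U_q$ and $E_j^*=Z_j^*\mathbf 1\{q_j>Q\}$. By (7), $[\![E_1]\!]$ and $[\![E_1^*]\!]$ are at most $C(\eta_n+\chi_Q)$. Lemma 2 with $\gamma_j=\theta_j\mathbf 1\{j\in J\}/a$ gives

$$
\begin{aligned}
\bar\rho(\Delta_j\mathbf 1\{j\in J\})&\le C\bar\rho(z_j\mathbf 1\{j\in J\})+C\bar\rho(Z_j^*\mathbf 1\{j\in J\})+CW\\
&\le C\bar\rho(E_j)+C\bar\rho(E_j^*)+C_QW.
\end{aligned}
$$

In the second line, (C) removes the indicator from $E_j$ and $E_j^*$. Each atom $q\le Q$ contributes at most a constant times $2^q\|U_q\|W$, because $|\xi_{jq}|\le2^qM_j$. With (11) and Chebyshev's inequality,

$$
\limsup_n\mathbb P(\bar\rho(\Delta_j)>t)\le C(\chi_Q/t)^\alpha+C'_Q\,\epsilon^{2-\alpha}/t^2 .
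$$

Let $\epsilon\to0$, and then $Q\to\infty$. ∎

**Assembly.** Realize each weight in (8) as $w_{ijm}=\operatorname{sgn}(\theta_{ijm})\,h(|\theta_{ijm}|)$, where $h$ is the nondecreasing quantile map from the law of $|\theta|$ to the law of $|w_{ijm}|$. The tails match, so $h(t)/t\to1$ as $t\to\infty$. The variables $\theta_{ijm}$ are drawn for all $m$, retained or not. Let $\mathcal F_\ell$ be generated by all variables attached to the layers up to $\ell$, with $\mathcal F_{-1}$ trivial. The following claim is proved by induction on $\ell\le L$.

*Claim.* Write $\mathcal U_\ell=(U_q)$. There are i.i.d. variables $\xi_{jq}$, independent of $\mathcal F_{\ell-1}$, with the lifting law if $\ell=0$ and the law of $\theta$ otherwise. Given $\mathcal F_{\ell-1}$, the pairs $(z_j^\ell,(\xi_{jq})_q)$ are i.i.d. The conditional value of $[\![z_1^\ell-\sum_q\xi_{1q}U_q]\!]$ tends to zero in probability.

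For $\ell=0$, take $\xi_{j1}=w_j^0$. The difference is zero.

Assume the claim at $\ell<L$. Lemma 5 then applies with $n=n_\ell$ and $\mathcal G_n=\mathcal F_{\ell-1}$. Put $V_{q\sigma}=\phi_\infty(\sigma U_q)$. Homogeneity gives $Y_j/a=c_jV_{q\sigma}$ for $j\in I_{q\sigma}$, and $Y_j=0$ if $j$ lies in none of these sets. Define

$$
\xi'_{i,mq\sigma}=B_{q\sigma}^{-1/\alpha}\sum_{j\in I_{q\sigma}}c_j\theta_{ijm},
$$

and use a fresh copy of $\theta$ when $I_{q\sigma}$ is empty. The sets $I_{q\sigma}$ are disjoint and $\mathcal F_\ell$-measurable. By stability, given $\mathcal F_\ell$, the new variables are i.i.d. copies of $\theta$. Distinct rows $i$ use independent weights, so the pairs $(z_i^{\ell+1},\xi'_i)$ are conditionally i.i.d.

Take $i=1$ and drop this index. Fix $P$ and $Q$, with $K$ so large that all $m\le P$ are retained. Then

$$
z^{\ell+1}-\sum_{m,q,\sigma}\xi'_{mq\sigma}2^{-1/\alpha}T_mV_{q\sigma}=D^P+D_2+D_3-D_4,
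$$

where $D^P$ is as in Lemma 4 and

$$
\begin{aligned}
D_2&=\sum_{m\le P}T_m\sum_jw_{jm}\,a^{-1}\big(\phi(z_j^\ell)-Y_j\mathbf 1\{q_j\le Q\}\big),\\
D_3&=\sum_{m\le P,\ q\le Q,\ \sigma}\Big(\sum_{j\in I_{q\sigma}}c_j(w_{jm}-\theta_{jm})+\big(B_{q\sigma}^{1/\alpha}-2^{-1/\alpha}\big)\xi'_{mq\sigma}\Big)T_mV_{q\sigma},\\
D_4&=\sum_{\sigma}\ \sum_{m>P\text{ or }q>Q}\xi'_{mq\sigma}2^{-1/\alpha}T_mV_{q\sigma}.
\end{aligned}
$$

Each term is bounded in $[\![\cdot]\!]$, conditionally on $\mathcal F_\ell$.

For the first term, Lemma 4(b) gives $[\![D^P]\!]\le C\tau_P\Lambda_\ell$. The variable $\Lambda_\ell$ is bounded in probability in $\mathcal X$ as well. This follows from Lemma 5, because stability gives

$$
N(a^{-1}Y_j\mathbf 1\{q_j\le Q\})=N\big((B_{q\sigma}^{1/\alpha}V_{q\sigma})_{q\le Q,\sigma}\big).
$$

For the second term, Lemma 1(b) bounds $[\![D_2]\!]$ by a constant $C_P$ times the quantity $N$ in Lemma 5(b).

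The third term is a finite sum, and $B_{q\sigma}\to1/2$. To treat the remaining coefficients, fix $\eta>0$. Since $h(t)/t\to1$, splitting according to the size of $|\theta|$ gives $w-\theta=v'+v''$, with both parts symmetric, $[v']\le\eta$, and $|v''|\le C_\eta$. Use Lemma 1(b) for $v'$. For $v''$, use the bound $[\![Y]\!]\le(\mathbb EY^2)^{1/2}$, valid for centered real $Y$ because $\alpha<2$. Then

$$
\Big[\!\Big[\sum_{j\in I_{q\sigma}}c_j(w_{jm}-\theta_{jm})\Big]\!\Big]\le C\eta B_{q\sigma}^{1/\alpha}+C'_\eta\Big(B_{q\sigma}\max_{j\in I_{q\sigma}}c_j^{2-\alpha}\Big)^{1/2}.
$$

As $\eta$ is arbitrary, Lemma 5(a) gives $[\![D_3]\!]\to0$ in probability.

For the fourth term, Lemma 4(a) and (7) give a deterministic bound on $[\![D_4]\!]$ that vanishes as $P,Q\to\infty$.

Take the limit along the path, then $Q\to\infty$, and then $P\to\infty$. This proves the claim at $\ell+1$. No relation among the widths or the cutoff was used.

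At $\ell=L$, the series $\sum_q\xi_{1q}U_q$ has exactly the law of $F_L$, and its distance to $F_{n,K}$ tends to zero in probability. This proves both parts of Theorem 1. ∎

### A.3 Proof of Corollary 1

The operators in $\mathcal X$ that act continuously on $L^2$ form a closed subspace. It contains the networks and the atoms, hence $F_L$. In this subspace, $G_n\to G$ and $u_n\to u$ imply

$$
\|G_n(u_n)-G(u)\|_2\le\|G_n-G\|(1+2\|u_n\|_2)+\|G(u_n)-G(u)\|_2\to0 .
$$

By induction on $t$, the map $G\mapsto G^{\circ t}(u)$ is continuous there. Theorem 1(i) and the continuous mapping theorem finish the proof. ∎

### A.4 Proof of Theorem 2

**Step 1: test inputs.** For a bounded set $\mathcal A\subset L^2$ of nonnegative inputs, define the seminorm $\|G\|_*=\sup_{u\in\mathcal A}\|G(u)\|_2$. In each case $\mathcal A$ can be chosen so that

$$
\sum_{m\ge1}\|T_m\|_*^\alpha=\infty. \tag{14}
$$

For (i), take $\mathcal A=\{(1+\cos k\cdot x)/2:k\in\mathbb Z^d\}$. Then $\|T_m\|_*\ge c\,s_{k_m}$.

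For (ii), the sequence $(s_k^\alpha)$ is not in $\ell^{2/(2-\alpha)}$, the dual of $\ell^{2/\alpha}$. So there is an even nonnegative sequence $(\gamma_k)\in\ell^2$ with $\sum s_k^\alpha\gamma_k^\alpha=\infty$. Let $v$ be the real function with $\hat v(k)=\gamma_k$. At least one of $u=v_+$ and $u=v_-$ has $\sum s_k^\alpha|\hat u(k)|^\alpha=\infty$. Take $\mathcal A=\{u\}$.

**Step 2: a lower tail bound.** Define

$$
\Theta_1=a_0^{-\alpha}\sum_j\sum_{m\ge1\text{ retained}}\|T_m\phi(z_j^0)\|_*^\alpha,\qquad \Theta_{\ell+1}=\beta_{\ell+1}^\alpha a_\ell^{-\alpha}\sum_j\|\phi(z_j^\ell)\|_*^\alpha\quad(\ell\ge1).
$$

Every weight satisfies $\mathbb P(|w|>t)\ge c\min(1,t^{-\alpha})$. A union of independent events with probabilities $p_j$ has probability at least $\frac12\min(1,\sum p_j)$. Applying (L) to the summands of (8) therefore gives

$$
\mathbb P\big(\|z_1^\ell\|_*>t\mid\mathcal F_{\ell-1}\big)\ge c\min(1,\Theta_\ell\,t^{-\alpha}),\qquad1\le\ell\le L. \tag{15}
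$$

**Step 3: every $\Theta_\ell$ diverges in probability.** Choose $\sigma=\pm1$ with $\phi_\infty(\sigma)\ne0$. The inputs in $\mathcal A$ are nonnegative and $\phi-\phi_\infty$ is bounded. So on the event $\sigma w_j^0>0$,

$$
\|T_m\phi(z_j^0)\|_*\ge|w_j^0|\,|\phi_\infty(\sigma)|\,\|T_m\|_*-C_m .
$$

For each $P$, the weak law gives $\Theta_1\ge\frac14|\phi_\infty(\sigma)|^\alpha\sum_{1\le m\le P}\|T_m\|_*^\alpha$ with probability tending to one. By (14), $\Theta_1\to\infty$.

Suppose $\Theta_\ell\to\infty$ with $\ell<L$. Lemma 2 gives $|\phi(t)|+|\phi(-t)|\ge c|t|-C$, and $z_1^\ell$ is conditionally symmetric. Hence (15) also holds for $\|\phi(z_1^\ell)\|_*$ when $t\ge1$, with a smaller constant $c'$. Fix $A\ge1$. On the event $\Theta_\ell\ge A$, the variables $\|\phi(z_j^\ell)\|_*^\alpha$ are conditionally i.i.d., with tail at least $c'A/t$ for $t\ge A$. Stochastic domination and the weak law give $\Theta_{\ell+1}\ge\beta_{\ell+1}^\alpha c'A/2$ with probability tending to one. As $A$ is arbitrary, $\Theta_{\ell+1}\to\infty$.

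Now (15) at $\ell=L$ gives $\liminf\mathbb P(\|F_{n,K}\|_*>t)\ge c$ for every $t$. Tightness fails. ∎

### A.5 Proof of Theorem 3

Here the series (3) is a finite sum. For $\alpha<2$, the symmetric spectral measure of a symmetric α-stable vector is unique (Samorodnitsky and Taqqu, 1994, Sections 2.3 and 2.4). Blocks of coordinates are therefore independent exactly when this measure is carried by the union of the block subspaces. So a finite set of modes of $F_L(u)$ is independent if and only if no atom $U(u)$ loads two of them.

Call $A\cos(kx+\psi)$ a *wave* and $A\cos_+(kx+\psi)$ a *rectified wave*, of amplitude $A>0$ and frequency $k\ge1$. A rectified wave loads exactly the modes $jk$ with $j\in\{0,1,2,4,6,\dots\}$. For $1\le k\le K_0$, each of the two spectral branches at frequency $k$ maps $g$ to a wave of amplitude $2|\hat g(k)|$, or to zero. Applying this to $g=2^{-1/\alpha}u_\pm$ gives the formula for $\mu_1$.

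**Part (i).** If $\beta_L=0$, every nonzero atom ends in a spectral branch and loads one mode. Now let $\beta_L>0$, so that $L\ge2$, and let $\mu_1(k)>0$. Choose a spectral branch at frequency $k$ in each of the first $L-1$ layers. With a suitable first sign, this produces a nonzero wave of frequency $k$, because $\kappa(1)>0$. The last skip branch turns it into $S$ applied to a rectified wave of frequency $k$. For either choice of $S$, that atom loads modes $0$ and $k$.

**Part (ii).** Let $S$ be the identity. The nonzero atoms of the first layer are constants and waves, since $\beta_1=0$. The maps $g\mapsto(\pm g)_+$ send a wave to two rectified waves. They send a rectified wave to itself and to zero, and a constant to constants. By induction, every nonzero atom at every depth is a constant, a wave, or a rectified wave, of frequency at most $K_0$. For $S=\Pi$ and $L=2$, the atoms are the projections of those for the identity.

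By the construction in part (i), a rectified wave of each frequency $m\le K_0$ occurs at depth $L$. So $k<k'$ are dependent exactly when $k/m$ and $k'/m$ both lie in $\{1,2,4,6,\dots\}$ for some $m$. In that case $k'/m$ is even. If $k/m=1$, then $k'$ is an even multiple of $k$. Otherwise both modes are even. The choices $m=k$ and $m=1$ give the converse.

**Part (iii).** Among the atoms of $\mathcal U_\ell$ at $u$, let $p_\ell(k)$ be the sum of $A^\alpha$ over the waves of frequency $k$. Let $p^+_\ell(k)$ be the same sum over the rectified waves. Let $h_\ell(k)$ be this sum over the rectified waves among the functions $2^{-1/\alpha}(\pm U(u))_+$, $U\in\mathcal U_\ell$. The rules above give, on $\{1,\dots,K_0\}$,

$$
h_\ell=p_\ell+\tfrac12p_\ell^+,\qquad p_{\ell+1}=2\,\kappa\star h_\ell,\qquad p^+_{\ell+1}=\beta_{\ell+1}^\alpha h_\ell,\qquad \mu_\ell=p_\ell+\kappa\star p_\ell^+ .
$$

Hence $h_1=\mu_1$, $\ h_{\ell+1}=(\frac12\beta_{\ell+1}^\alpha\delta+2\kappa)\star h_\ell$, and $\mu_L=(2+\beta_L^\alpha)\,\kappa\star h_{L-1}$. This is the stated formula.

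For equal skips, write $\frac12\beta^\alpha\delta+2\kappa=\lambda\delta+\nu$, where $\lambda=\frac12\beta^\alpha+2^{1-\alpha}$ and $\nu\ge0$ is supported on the even integers. The binomial theorem gives

$$
\mu_L(k)=(2+\beta^\alpha)\sum_{j=0}^{L-2}\binom{L-2}{j}\lambda^{L-2-j}\,(\nu^{\star j}\star\kappa\star\mu_1)(k).
$$

The power $\nu^{\star j}$ is supported on the multiples of $2^j$, so the terms with $j>v(k)$ vanish. At $j=v(k)$ the last factor is at least $\nu(2)^j\kappa(1)\mu_1(k/2^j)>0$. That term dominates as $L\to\infty$, and it is asymptotic to a positive multiple of $L^{v(k)}\lambda^L$. ∎
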